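\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cZ}{\mathcal Z}
\allowdisplaybreaks

\begin{document}
\title{\bf Time optimal multiplicative controls of one-dimensional quasilinear
parabolic equations: a sharp growth condition for nonautonomous reactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the minimal null control time is attained for the
one-dimensional uniformly parabolic equation
$y_t-(a(y)y_x)_x=1_\omega u(g(x,t,y)-\theta)$, where $|u|\le\sigma$, the control
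region $\omega$ is not dense, and $\theta$ is bounded and stays away from zero
on $\omega$. Huang, Lei, Ma and Yin stated that it is attained whatever the
growth of $g$. We show that a growth restriction is needed, and we determine it.
For majorants $G$ in a regular class containing the rates $s\log^p s$, time
optimal controls exist for all data and all reactions with $|g|\le CG(|y|)$ if
and only if $\int^\infty (sG(s))^{-1/2}ds=\infty$. In the logarithmic scale the
condition is $p\le2$, although blow-up is possible as soon as $p>1$. Existence
follows from a bound on all states that reach zero by a given time, which we
obtain by counting sign changes. Our counterexamples have constant $\theta$ and
$g=g(t,y)$. Whether there is one with $g=g(y)$ is left open.
\end{abstract}

\section{Introduction and main results}
The subject of this paper is the time optimal control of the 1D quasilinear
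parabolic system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_t-(a(y)y_x)_x=1_\omega u\,(g(x,t,y)-\theta), &(x,t)\in Q_T,\\[1mm]
y(0,t)=y(1,t)=0, &t\in(0,T),\\[1mm]
y(x,0)=y_0(x), &x\in(0,1).
\end{array}\right.
\end{equation}
Here $Q_T=(0,1)\times(0,T)$, the set $\omega\subset(0,1)$ is nonempty and open,
$y_0\in H^1_0(0,1)$, and $u$ is the control. For $g=y$, the right-hand side is
Newton's law of heat exchange with a medium at temperature $\theta$.

We keep the standing hypotheses of Huang, Lei, Ma and Yin \cite{HLMY}, with the
class of reactions described in their Remark 1.4:
\begin{gather}
a\in C^2(\R),\quad a',a''\in L^\infty(\R),\quad 0<\rho\le a\le\kappa;
\label{Ha}\\
\theta\in L^\infty(Q_\infty),\quad
|\theta|\ge\theta_0>0\ \text{ a.e. in }\omega\times(0,\infty);\label{Hth}\\
\begin{gathered}
g\in C([0,1]\times[0,\infty)\times\R),\quad g(x,t,0)=0,\\
g(x,t,\cdot)\text{ is Lipschitz on bounded sets, uniformly in }(x,t).
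\end{gathered}\label{Hg}
\end{gather}
As in \cite{HLMY}, a \emph{state} is a solution of \eqref{sys} in
$W^{1,1}_2(Q_T)\cap L^\infty(Q_T)$. Fix $\sigma>0$. A pair $(T,u)$ is
\emph{admissible} if $|u|\le\sigma$ a.e., the state exists on $[0,T]$, and
$y(\cdot,T)=0$. Let $T^*$ be the infimum of the admissible times. The time
optimal control problem is
$$
\mbox{(P)}\qquad\mbox{find $u^*$ such that $(T^*,u^*)$ is admissible.}
$$

Local null controllability of quasilinear parabolic equations by additive
controls was proved in \cite{Be} in one dimension and in \cite{LZ} in several
dimensions. In \cite{HLMY}, it is combined with the decay of uncontrolled
solutions to show that \eqref{sys} has admissible pairs for every $y_0$ and
$\sigma$.

Once admissible pairs exist, solving (P) is a question of compactness. For the
additive system
$$
y_t-\Delta y+f(y)=1_\omega u,
$$
time optimal controls were obtained in \cite{W} and \cite{WY}. In \cite{WY}, the
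sign condition $sf(s)\ge0$ bounds all states. For other optimal control problems
with explosive nonlinearities, existence was derived from a priori bounds in
\cite{AQ}. No sign condition can help in \eqref{sys}, because the control chooses
the sign of the reaction. Nevertheless, Theorem 1.3 and Remark 1.4 of
\cite{HLMY} assert that (P) is solvable for all $\sigma$, with no restriction on
the growth of $g$. The proof bounds a minimizing sequence by analogy with Lemma
5.1 of that paper, which concerns small controls only. For general $\sigma$ and
$|g|\le G(|y|)$, comparison with an ordinary differential equation gives such a
bound under Osgood's condition $\int^\infty ds/G(s)=\infty$. For
$G(s)\sim s\log^p s$, this means $p\le1$.

We shall see that the true threshold is $p=2$. This exponent is known from two
other questions. It separates global from localized blow-up of nonnegative
solutions of semilinear heat equations; see \cite{FM,La}, and \cite{LS} for
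reactions supported in $\omega$. It is also critical for null controllability by
unconstrained additive controls; see \cite{FZ} and the recent papers
\cite{LB,CEM}. These results do not apply to (P), where one has to bound
sign-changing states of a quasilinear equation under arbitrary measurable
controls.

We measure growth by majorants of the form
\begin{equation}\label{G}
\begin{gathered}
G(s)=s\,m(\log s)^2\quad(s>0),\qquad G(0)=0,\qquad m\in C^1(\R),\\
m(v)=1\quad(v\le0),\qquad 0\le m'(v)\le\frac{\gamma\,m(v)}{1+v}\quad(v\ge0),
\end{gathered}
\end{equation}
where $\gamma>0$ is a constant. The deciding quantity is an integral of
Keller--Osserman type \cite{Ke,Os},
\begin{equation}\label{d}
d=\int_1^\infty\frac{ds}{\sqrt{sG(s)}}=\int_0^\infty\frac{dv}{m(v)}\in(0,\infty].
\end{equation}
Our two theorems treat the two alternatives.

\begin{theorem}\label{T1}
Assume \eqref{Ha}--\eqref{Hg} and $\overline\omega\ne[0,1]$. Suppose that
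$|g(x,t,s)|\le CG(|s|)$ for some constant $C$, where $G$ satisfies \eqref{G} and
$d=\infty$. Let $y_0\in H^1_0(0,1)$ and $\sigma>0$. Then, for each $T>0$, the
states of all admissible pairs with time at most $T$ are uniformly bounded, and
(P) has a solution.
\end{theorem}

\begin{theorem}\label{T2}
Let $a$ satisfy \eqref{Ha}, let $\omega\subset(0,1)$ be nonempty and open, and
let $\theta\equiv-1$. Suppose that $G$ satisfies \eqref{G} and $d<\infty$. For
every sufficiently large $\sigma$, there are a nonpositive
$y_0\in C^2_c(\omega)$ and a function $g=g(t,s)$, satisfying \eqref{Hg} and
$$
0\le g(t,s)\le C(\gamma,\kappa)\,G(s_+),
$$
for which $T^*<\infty$ but (P) has no solution. Along every minimizing sequence,
$\max y\to+\infty$.
\end{theorem}

The choice $m(v)=(1+v_+^2)^{p/4}$ gives the following consequence.

\begin{corollary}
Assume \eqref{Ha}, $\overline\omega\ne[0,1]$ and $p\ge0$. Problem (P) is solvable
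for all $y_0$ and $\sigma$, all $\theta$ satisfying \eqref{Hth}, and all $g$
satisfying \eqref{Hg} and $|g|\le C|s|\log^p(2+|s|)$ for some $C$, if and only if
$p\le2$.
\end{corollary}

\begin{remark}
Theorem \ref{T2} shows that the existence assertion in \cite[Remark 1.4]{HLMY}
fails as stated. Multiplying $g$ and $\theta$ by a constant turns the example into
one for any prescribed $\sigma$. Admitting finite energy solutions does not
restore existence. Indeed, such solutions belong to $L^6(Q_T)$, so the source
belongs to $L^2(Q_T)$ and they are bounded.
\end{remark}

\begin{remark}
Our example uses the dependence of $g$ on $t$. For $g=g(s)$ and
$\overline\omega\ne[0,1]$, Theorem \ref{T1} proves the conclusion of
\cite[Theorem 1.3]{HLMY} when $d=\infty$. When $d<\infty$, Lemma \ref{fast} below
shows that the uniform bound can fail even for $g=g(s)$, but we do not decide
whether $T^*$ is then attained. Nor do we determine the threshold for dense
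$\omega$.
\end{remark}

For Theorem \ref{T1} we show that a state has a bounded number of large
oscillations, whatever the growth of $g$. We then use the rescaling method of
\cite{GS}, together with a Liouville theorem for solutions with a bounded number
of sign changes. This combination was used for power nonlinearities in
\cite{BPQ}. Our limiting problem has no reaction and its diffusivity is merely
bounded, so we prove the Liouville theorem that we need. In doing so we follow
nodal domains backward in time, as in Sturmian theory \cite{Ma}. The principle
that few sign changes limit decay is familiar from elliptic equations \cite{NPS}.

In Theorem \ref{T2}, $y_0$ is a long negative well. It can be removed quickly by
raising a tall positive peak and sweeping it across the well, in the manner of
complete blow-up \cite{BC}. We design $g$ so that a taller peak always saves a
little more time.

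Section 2 collects the standard tools and studies sign changes. Section 3 contains
the $L^\infty$-estimates of admissible states. In Section 4, we bound from above
and below the time needed to remove a long well. Both theorems are proved in
Section 5.

\section{Sign changes of solutions of quasilinear parabolic equations}
Consider $y_t-(a(y)y_x)_x=f$ with $f$ bounded, Dirichlet conditions, and initial
value in $H^1_0$. Put $A(s)=\int_0^sa(\tau)d\tau$, $z=A(y)$ and $\alpha=a(y)$. Then
\begin{equation}\label{z}
z_t-\alpha z_{xx}=\alpha f,\qquad \rho\le\alpha\le\kappa .
\end{equation}
Testing with $z_t/\alpha$ bounds $z$ in $W^{2,1}_2(Q_T)$ in terms of
$\|f\|_{L^2}$ and $\|y_0\|_{H^1}$. This space is compactly embedded in
$C(\overline Q_T)$. We use four known results. In the first two, $\alpha$ is any
measurable function with values in $[\rho,\kappa]$, and
$w\in W^{2,1}_{2,\mathrm{loc}}$.

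\smallskip
(F1) \emph{The Aleksandrov--Krylov maximum principle} \cite[Chapter VII]{Lie}.
Let $\Omega\subset\{t<t_1\}$ be bounded and open, and write
$\partial'\Omega=\partial\Omega\cap\{t<t_1\}$. If $\limsup w\le0$ at each point of
$\partial'\Omega$, then
$$
w\le C(\rho,\kappa,\operatorname{diam}\Omega)\,
\|(w_t-\alpha w_{xx})_+\|_{L^2(\Omega)}\quad\text{in }\Omega .
$$

(F2) \emph{The Krylov--Safonov estimates} \cite[Chapter VII]{Lie}. Bounds for $w$
and $w_t-\alpha w_{xx}$ in $L^\infty$ give interior H\"older bounds for $w$. With
$Q=(x-r,x+r)\times(t-r^2,t)$,
$$
|w(x,t)|\le C(\rho,\kappa)\Big(r^{-3}\|w\|_{L^1(Q)}
+r^2\|w_t-\alpha w_{xx}\|_{L^\infty(Q)}\Big).
$$

(F3) \emph{The $L^1$-contraction} \cite{V}. Solutions $y,\tilde y$ with sources
$f,\tilde f$ satisfy, for $t\ge t_0$,
$$
\|(y-\tilde y)(t)\|_{L^1}\le\|(y-\tilde y)(t_0)\|_{L^1}
+\int_{t_0}^t\|(f-\tilde f)(\tau)\|_{L^1}d\tau .
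$$

(F4) \emph{Local null controllability} (\cite[Theorem 3.1]{HLMY}; see also
\cite{Be,LZ}). Given $T>0$, every $y_0$ that is small enough in $H^1_0(0,1)$ can be
driven to zero at time $T$ by a source $f=1_\omega v$ with
$\|v\|_{L^\infty}\le C\|y_0\|_{L^2}$, where $C$ is independent of $y_0$.

\begin{lemma}\label{local}
For all $\tau,\eps>0$ there is $\eta>0$ with the following property. If
$y_0\in H^1_0(0,1)$ and $\|y_0\|_{L^1}\le\eta$, then some source $1_\omega v$ with
$|v|\le\eps$ drives $y_0$ to zero at time $\tau$. Moreover, $v=0$ for $t<\tau/2$
and $|y|\le\eps$ for $t\ge\tau/2$.
\end{lemma}
{\bf Proof.} Use no control up to time $\tau/2$. By (F3), odd reflection and (F2),
$|y(\cdot,\tau/4)|\le C\eta$. The energy identity gives
$\int_{\tau/4}^{\tau/2}\int_0^1z_x^2\le C\eta^2$, and $\int_0^1z_x^2dx$ is
nonincreasing. Hence $\|y(\cdot,\tau/2)\|_{H^1}\le C\eta$. Now apply (F4), and bound
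$y$ by the maximum principle. \hfill$\Box$

\medskip
Since uncontrolled solutions tend to zero, the lemma and the choice
$u=v/(g-\theta)$ show that $T^*<\infty$ under \eqref{Ha}--\eqref{Hg}. This is the
argument of \cite{HLMY}.

We say that a function $w$ has \emph{$N$ alternations of height $b$} if there are a
time $t$ and points $x_1<\dots<x_N$ such that the values $w(x_i,t)$ alternate in
sign and $|w(x_i,t)|>b$. Put
$$
L_0=\|A(y_0)\|_{L^\infty},\qquad
B=\kappa\sigma\Big(\|\theta\|_{L^\infty}
+\sup\{|g(x,t,s)|;\ |A(s)|\le L_0+1\}\Big).
$$

\begin{lemma}\label{count}
Assume \eqref{Ha}--\eqref{Hg}. There is $N=N(\rho,\kappa,B,T)$ such that, for every
state on $[0,T]$ with $|u|\le\sigma$, the function $z=A(y)$ does not have $N$
alternations of height $L_0+1$. Also, $|z|\le L_0+1$ for $t\le1/B$.
\end{lemma}
{\bf Proof.} Fix $t_1\le T$. Call a connected component $\Omega$ of
$\{|z|>L_0\}\cap Q_{t_1}$ \emph{tall} if $\sup_\Omega|z|>L_0+1$. On such a component
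$z$ has one sign, and $|z|=L_0$ on $\partial'\Omega$. Let $t'$ be the first time at
which $|z|$ reaches $L_0+1$ on $\overline\Omega$. On $\Omega\cap\{t<t'\}$ the
supremum of $|z|$ is $L_0+1$, so $|\alpha f|\le B$ there. Applying (F1) on this set
to $|z|-L_0-Bt$ gives $t'\ge1/B$, which proves the last assertion. Applying it to
$|z|-L_0$ gives $1\le CB|\Omega|^{1/2}$. Hence there are at most $C^2B^2T$ tall
components.

Let $x_1<\dots<x_j$ be alternation points of height $L_0+1$ at time $t_1$. A lower
half-neighborhood of $(x_i,t_1)$ lies in a tall component $\Omega_i$, and
$\Omega_i\ne\Omega_{i+1}$. Two disjoint arcs in a half-plane cannot have interlacing
endpoints on its boundary. Thus the word $\Omega_1\cdots\Omega_j$ has no subsequence
$\Omega\,\Omega'\,\Omega\,\Omega'$ with $\Omega\ne\Omega'$. A word in $n$ letters with
these two properties has length at most $2n-1$ \cite{DS}. So $j\le2C^2B^2T$.
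\hfill$\Box$

\medskip
The Liouville theorem is stated in the form in which we apply it.

\begin{proposition}\label{liou}
Let $\mu\ge0$ and $k^2+\mu=1$. Let $Z_n\in W^{2,1}_{2,\mathrm{loc}}$ be defined on open
sets exhausting $\R^2$, with $Z_n(0,0)=1$, and let $\rho\le\alpha_n\le\kappa$. Suppose
that, in $L^\infty_{\mathrm{loc}}(\R^2)$,
$$
(Z_n)_t-\alpha_n(Z_n)_{xx}\to0,\qquad \big(|Z_n|-e^{kx-\mu t}\big)_+\to0 .
$$
Then for every $N$ there is $b>0$ such that infinitely many $Z_n$ have $N$
alternations of height $b$.
\end{proposition}
{\bf Proof.} By (F2), a subsequence converges locally uniformly to a continuous
function $Z$ with $Z(0,0)=1$ and $|Z|\le e^{kx-\mu t}$. It suffices to show that $Z$
has arbitrarily many alternations of height $0$.

\emph{Step 1. Comparison.} Call $\phi$ a lower barrier if it is bounded, of class
$C^{2,1}$, and $\phi_t\le\alpha\phi_{xx}$ for every number $\alpha\in[\rho,\kappa]$. Let
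$\Omega$ be an open subset of a strip $\R\times(t_0,t_1)$. For a lower barrier in
$\Omega$, and for either choice of sign,
\begin{equation}\label{cp}
\liminf(\pm Z-\phi)\ge0\ \text{ on }\partial'\Omega
\quad\Longrightarrow\quad \pm Z\ge\phi\ \text{ in }\Omega .
\end{equation}
To see this, apply (F1) to $\phi\mp Z_n-\eps e^{4\kappa t}\cosh2x$ in
$\Omega\cap\{|x|<R\}$. Then let $n\to\infty$, $R\to\infty$ and $\eps\to0$, in this
order.

Define an increasing function $\beta\in C^2(\R)$ by $\beta(-\infty)=0$,
$\beta(+\infty)=1$ and
$$
\beta'(\xi)=\beta'(0)e^{-\xi^2/(4\rho)}\quad(\xi\le0),\qquad
\beta'(\xi)=\beta'(0)e^{-\xi^2/(4\kappa)}\quad(\xi\ge0).
$$
The function $\beta(x/\sqrt t)$ solves $\phi_t=\rho\phi_{xx}$ where it is convex and
$\phi_t=\kappa\phi_{xx}$ where it is concave. It is therefore a lower barrier for
$t>0$. By direct differentiation, so is $-\zeta$, where
$$
\zeta(x,t)=(1+t)^{-\rho/(2\kappa)}\exp\Big(-\frac{x^2}{4\kappa(1+t)}\Big).
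$$

\emph{Step 2. A lower bound on a half-line.} Suppose that the number of alternations
of $Z$ has a finite maximum $N\ge1$. After a time translation, it is attained at
$t=0$, at points $x_1<\dots<x_N$. Choose alternating signs $e_i=\pm1$ and $b>0$ with
$e_iZ(x_i,0)>b$.

Let $\tau>0$. The component of $\{e_iZ>b\}\cap\{-\tau-1<t<0\}$ adjacent to $(x_i,0)$
contains points with $t<-\tau$. Otherwise \eqref{cp}, with a constant barrier, would
give $e_iZ\le b$ in it. Hence a simple polygonal arc $\Gamma_i$, on which $e_iZ>b$,
crosses the strip $-\tau<t<0$ from $(x_i,0)$ to a point $(\xi_i,-\tau)$. Consecutive
arcs are disjoint, so $\xi_1<\dots<\xi_N$. By the maximality of $N$,
$$
e_NZ(x,-\tau)\ge0\quad(x\ge\xi_N),\qquad e_1Z(x,-\tau)\ge0\quad(x\le\xi_1).
$$
If $\xi_N\ge0$, we apply \eqref{cp} in the part of the strip to the right of
$\Gamma_N$, with $\phi=b\beta(-x/\sqrt{t+\tau})$. This gives
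$$
e_NZ(x,0)\ge b\beta(-x/\sqrt\tau)\qquad(x\ge x_N).
$$
If $\xi_N<0$, then $\xi_1<0$, and the symmetric argument gives
$e_1Z(x,0)\ge b\beta(x/\sqrt\tau)$ for $x\le x_1$. One of the two cases occurs for
arbitrarily large $\tau$. Therefore $|Z(\cdot,0)|\ge b\beta(0)$ on a half-line.

\emph{Step 3. The contradiction.} After a translation, a possible reflection in $x$,
and multiplication by a constant, we have
$$
Z(x,0)\ge1\quad(x\ge0),\qquad |Z|\le Ce^{kx-\mu t}.
$$
These inequalities force $k\ge0$, and so $Z(\cdot,0)\ge-C$.

If $\mu>0$, then \eqref{cp} gives $Z\ge(1+C)\beta(x/\sqrt t)-C$ for $t>0$. For a large
fixed $R$ we obtain
$$
\tfrac12\le Z(R\sqrt t,t)\le Ce^{kR\sqrt t-\mu t},
$$
which is false for large $t$.

If $\mu=0$, then $k=1$. Put $\eta=\beta(-1)/2$, and choose $C'$ with
$Ce^x\le\eta+C'\zeta(x,0)$ for $x\le0$. Then \eqref{cp} gives
$Z\ge\beta(x/\sqrt t)-\eta-C'\zeta$. At $x=-\sqrt t$, this yields
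$Ce^{-\sqrt t}\ge\eta-C'(1+t)^{-\rho/(2\kappa)}$, which is again false for large $t$.
\hfill$\Box$

\section{$L^\infty$-estimates of admissible states}
We first record some consequences of \eqref{G}. Integrating the bound on $m'/m$
gives
\begin{equation}\label{m}
\begin{gathered}
m(v+w)\le(1+w)^\gamma m(v)\quad(w\ge0),\qquad m(3v)\le3^\gamma m(v),\\
m(v+w)/m(v)\to1\ \text{ as }v\to\infty,\text{ locally uniformly in }w\in\R .
\end{gathered}
\end{equation}
The function $G$ is increasing and locally Lipschitz on $[0,\infty)$. Since
$(1+w)^{2\gamma}e^{-w}$ is bounded for $w\ge0$,
\begin{equation}\label{GG}
G(s)\le C(\gamma)\,(s/r)^2\,G(r)\qquad(0<r\le s).
\end{equation}
Put $\cK(v)=\int_0^v dw/m(w)$, so that $\cK(-\infty)=-\infty$ and $\cK(+\infty)=d$.

Fix $y_0$, $\sigma$ and $T$. Let $\cZ_T$ be the set of functions $z=A(y)$, where $y$ is
the state of an admissible pair with time at most $T$. We extend the state and the
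control by zero after that time. The first estimate needs no growth condition.

\begin{proposition}\label{outer}
Assume \eqref{Ha}--\eqref{Hg}, and let
$O=(x_*-\pi\varrho/2,x_*+\pi\varrho/2)\subset(0,1)\setminus\omega$. Then the functions of
$\cZ_T$ are uniformly bounded on $\{|x-x_*|\le\varrho\}$.
\end{proposition}
{\bf Proof.} Otherwise, for each $n$ there is $z_n\in\cZ_T$ such that the maximum of
$$
e^{n^2t/\varrho^2}\cos^n\Big(\frac{x-x_*}{\varrho}\Big)|z_n(x,t)|
$$
over $\overline O\times[0,\infty)$ is at least $ne^{n^2T/\varrho^2}$. At a maximum point
$(x_n,t_n)$ we have $x_n\in O$, $t_n\le T$ and $|z_n(x_n,t_n)|\ge n$. By Lemma
\ref{count}, $t_n\ge1/B$ for large $n$. Put
\begin{equation}\label{resc}
Z_n(x,t)=\frac{z_n(x_n+r_nx,\,t_n+r_n^2t)}{z_n(x_n,t_n)},
\end{equation}
where $r_n=(\varrho/n)\cos\varphi_n$ and $\varphi_n=(x_n-x_*)/\varrho$. Since
$\pi/2-|\varphi_n|\ge\cos\varphi_n$, the point $x_n+r_nx$ lies in $O$ for $|x|<n$. There
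$Z_n$ solves an equation of the form \eqref{z} without source. By maximality,
$$
|Z_n(x,t)|\le e^{-t\cos^2\varphi_n}
\Big(\frac{\cos(\varphi_n+n^{-1}x\cos\varphi_n)}{\cos\varphi_n}\Big)^{-n}.
$$
For bounded $x$, the quotient in parentheses is $1-n^{-1}x\sin\varphi_n+O(n^{-2})$.
Passing to a subsequence, let $\varphi_n\to\varphi$. Then Proposition \ref{liou} applies
with $k=\sin\varphi$ and $\mu=\cos^2\varphi$. Thus, for $N$ as in Lemma \ref{count} and
some $b>0$, infinitely many $z_n$ have $N$ alternations of height $nb$. This
contradicts that lemma. \hfill$\Box$

\begin{proposition}\label{global}
Under the hypotheses of Theorem \ref{T1}, the set $\cZ_T$ is bounded in
$L^\infty(Q_\infty)$.
\end{proposition}
{\bf Proof.} Since $\overline\omega\ne[0,1]$, we can choose $x_*$ and $\varrho$ as in
Proposition \ref{outer}. Suppose that $\cZ_T$ is unbounded. Because
$\cK(+\infty)=\infty$, for each $n$ there is $z_n\in\cZ_T$ such that the maximum of
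$$
\cK(\log|z_n(x,t)|)-n|x-x_*|
$$
is at least $n$. Let $(x_n,t_n)$ be a maximum point and put
$v_n=\log|z_n(x_n,t_n)|$. Then $v_n\ge n$. For large $n$, Lemma \ref{count} gives
$t_n\ge1/B$, and Proposition \ref{outer} gives $|x_n-x_*|>\varrho$. By symmetry we may
assume, along a subsequence, that $x_n>x_*+\varrho$.

Extend $z_n$ and its source oddly, and its diffusion coefficient evenly, across
$x=1$. The extension solves \eqref{z}, and it does not have $2N$ alternations of
height $L_0+1$. By maximality,
$$
\cK(\log|z_n(x,t)|)\le\cK(v_n)+n(x-x_n)\qquad(x_*\le x\le2-x_*).
$$
For $x>1$ we have used $2-x\le x$. Define $Z_n$ by \eqref{resc}, now with
$r_n=1/(n\,m(v_n))$. On any compact set, for large $n$,
$$
m(v_n)\big[\cK(v_n+\log|Z_n(x,t)|)-\cK(v_n)\big]\le x .
$$
By \eqref{m}, the increasing functions $w\mapsto m(v_n)[\cK(v_n+w)-\cK(v_n)]$ converge
locally uniformly to the identity. Hence $|Z_n|\le e^x+o(1)$ on compact sets.

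The growth assumption and \eqref{GG} give $|\alpha f|\le C(1+G(|z|))$. On compact sets,
the source in the equation of $Z_n$ is therefore at most
$$
Cr_n^2e^{-v_n}\big(1+G(e^{v_n})\big)\le Cn^{-2}.
$$
Proposition \ref{liou} applies with $k=1$ and $\mu=0$. So, for some $b>0$, infinitely
many of the extended $z_n$ have $2N$ alternations of height $be^{v_n}$. This is a
contradiction. \hfill$\Box$

\section{Estimates of the control time for a long well}
In this section $d<\infty$, so $m(v)\to\infty$ as $v\to\infty$. Fix an interval
$[x_0-r_0,x_0+r_0]\subset\omega$. For a parameter $\ell\ge d+1$, put $S=4\ell/r_0$ and take
$S(x-x_0)$ and $S^2t$ as new variables, keeping the old names. The equation is now
posed on an interval $I$ of length $S$, with $[-4\ell,4\ell]\subset\omega\subset I$. The
control bound becomes $\sigma/S^2$. The initial value will be
\begin{equation}\label{W}
z(\cdot,0)=-W,\qquad W\in C^2_c(-2\ell,2\ell),\quad 0\le W\le D,\quad|W''|\le1,
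\end{equation}
where the depth $D$ is chosen below.

We need some auxiliary functions. Let $\chi(r)=\min\{1,r_+\}$. Let
$F(\xi)=\exp\cK^{-1}(\xi)$ for $\xi<d$. Then $F(0)=1$, $F(\xi)\to\infty$ as $\xi\to d$, and
\begin{equation}\label{F}
F'=F\,m(\log F),\qquad 0\le F''\le(1+\gamma)G(F).
\end{equation}
Let $\Psi(v)=\int_v^\infty dw/m(w)^2$, which is a decreasing bijection from $\R$ onto
$(0,\infty)$. Put
$$
t_*=\Psi(0)+1,\quad T_1=2t_*+1,\quad T_2=T_1+1,\quad
\Lambda(t)=\big(\Psi^{-1}(|t-t_*|/4)\big)_+,
$$
with $\Lambda(t_*)=\infty$. The function $\Lambda$ is nondecreasing before $t_*$ and
nonincreasing after it. Where it is positive, $|\Lambda'|=m(\Lambda)^2/4$. Consequently
\begin{equation}\label{Lam}
\int_0^{T_2}m(\Lambda(t))\,dt\le T_2+8d .
\end{equation}

The first lemma removes the well, up to a small error, in a time that depends neither
on its length nor on its depth.

\begin{lemma}\label{fast}
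There is $K=K(m,\rho,\kappa)$ with the following property. Let $\ell\ge d+1$, let $W$
satisfy \eqref{W}, and let $0<\delta\le1/3$. For every sufficiently large $R'$ and every
$\eps\in(0,1)$, there is a solution of \eqref{z} on $[0,T_1]$, starting from $-W$, such
that
\begin{gather}
|f|\le K1_\omega\big(1+G(z_+)\big),\label{full}\\
|z(\cdot,T_1)|\le\eps,\qquad |\max z-R'|\le1,\nonumber\\
z(\cdot,t)\le e^{\Lambda(t)}+1\quad\text{for }t\notin[t_*+\delta,\,t_*+4\delta].\nonumber
\end{gather}
\end{lemma}
{\bf Proof.} In this proof, $C$ and $K_0$ depend only on $m$, $\rho$ and $\kappa$. We
construct functions $\underline z\le\overline z$ such that, for every number
$\alpha\in[\rho,\kappa]$,
\begin{equation}\label{bar}
\frac{\underline z_t}{\alpha}-\underline z_{xx}\le K_01_\omega\big(1+G(\underline z_+)\big),
\qquad
\frac{\overline z_t}{\alpha}-\overline z_{xx}\ge-K_01_\omega\big(1+G(\overline z)\big)
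\end{equation}
almost everywhere. A feedback then keeps the solution between them, up to $\eps$.

\emph{Step 1. The amplitude.} Put $q_0=8/(12+5/\rho)$ and
$J=[t_*+2\delta,t_*+3\delta]$. Take $R'>1$ so large that $m(\log R')\ge6\ell/\delta$ and
$q_0^2R'\ge2D$. Define
$$
v(t)=\Big(\Psi^{-1}\big(\Psi(\log R')+\dist(t,J)\big)\Big)_+,\qquad
h(t)=\min\{t,1,T_1-t\}\,e^{v(t)} .
$$
Then $v=0$ on $[0,1]\cup[T_1-1,T_1]$ and $|v'|\le m(v)^2$. Hence $|h'|\le1+G(h)$. Also
$h\le R'$, with equality on $J$. For $t\notin[t_*+\delta,t_*+4\delta]$ we have
$\dist(t,J)\ge|t-t_*|/4$, and so $h(t)\le e^{\Lambda(t)}$.

\emph{Step 2. The lower function.} Let $\xi(t)=-3\ell$ before $J$, and let $\xi$
increase linearly to $3\ell$ on $J$. Thus $0\le\xi'\le m(v)$. For $t\le t_*+3\delta$, put
$$
q=1-m(v(t))^2\dist\big(x,[-3\ell,\xi(t)]\big)^2,\qquad \underline z=h\,q_+^2-W .
$$
This function belongs to $W^{2,1}_\infty$, vanishes for $|x|\ge3\ell+1$, and is
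nonnegative at $t=t_*+3\delta$. For later times put $\underline z=0$.

Where $q\le0$ or $t\le1$, the left side of the first inequality in \eqref{bar} is at
most $C1_\omega$. Now let $q>0$ and $1\le t\le t_*+3\delta$. Then $v'\ge0$, and with
$m=m(v)$,
$$
h'\le hm^2=G(h),\qquad q_t\le2m^2,\qquad (q^2)_{xx}\ge m^2(8-12q).
$$
It follows that
$$
\frac{\underline z_t}{\alpha}-\underline z_{xx}\le G(h)\big((12+5/\rho)q-8\big)+1 .
$$
If $q\le q_0$, the right side is at most $1$. If $q>q_0$, then
$\underline z\ge q_0^2h/2$. Indeed, $W=0$ on the support of $q_+$ before $J$, while
$q_0^2h\ge2D$ on $J$. In this case $G(h)\le CG(\underline z)$ by \eqref{GG}. This proves
the first inequality in \eqref{bar}.

\emph{Step 3. The upper function.} Fix a smooth nondecreasing $\psi$ with $\psi=0$ on
$(-\infty,0]$ and $\psi=1$ on $[d/2,\infty)$. Put $P(x)=(\psi F)(4\ell-|x|)$ for
$|x|>4\ell-d$. By \eqref{F}, $P''\le C1_\omega(1+G(P))$. For $0<t<T_1$, define
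$$
\overline z=\frac{hP}{h+P}\quad(|x|>4\ell-d),\qquad \overline z=h\quad(|x|\le4\ell-d).
$$
By \eqref{m} and \eqref{F}, $1/F$ and its first two derivatives tend to zero at $d$.
Therefore $\overline z$ is $C^2$ in $x$ and locally Lipschitz in $t$. It vanishes for
$|x|\ge4\ell$, and $\underline z_+\le\overline z\le h$. Where $\overline z>0$, \eqref{GG} gives
$$
|\overline z_t|=\Big(\frac{\overline z}{h}\Big)^2|h'|\le1+CG(\overline z),\qquad
\overline z_{xx}\le\Big(\frac{\overline z}{P}\Big)^2P''\le C\big(1+G(\overline z)\big).
$$
The second estimate is needed only for $|x|>4\ell-d$. This proves the second inequality
in \eqref{bar}.

\emph{Step 4. The feedback.} Solve the equation, starting from $-W$, with the source
$$
f=K_01_\omega\Big[\big(1+G(\underline z_+)\big)\chi\Big(\frac{\underline z-z}{\eps}\Big)
-\big(1+G(\overline z)\big)\chi\Big(\frac{z-\overline z}{\eps}\Big)\Big].
$$
This source is bounded and Lipschitz in $z$, so the solution exists on $[0,T_1]$. Apply
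(F1) and \eqref{bar} on the sets $\{z<\underline z-\eps\}$ and $\{z>\overline z+\eps\}$,
first before and then after the time $t_*+3\delta$. We obtain
$$
\underline z-\eps\le z\le\overline z+\eps .
$$
The second term of $f$ vanishes unless $\overline z<z$. Hence
$|f|\le K_01_\omega(1+G(z_++1))$, and \eqref{full} follows from \eqref{GG}. The other
assertions follow from Step 1 and from $\underline z(-3\ell,t)=R'$ on $J$. \hfill$\Box$

\medskip
From now on, fix this $K$ and put $D=\kappa KT_2+3$. For large $\ell$, choose $W$ as in
\eqref{W} with $W=D$ on $[-\ell,\ell]$. The next lemma says that a state of height $e^V$
can invade the well only at a speed of order $m(V)$.

\begin{lemma}\label{speed}
There is $C_1$, independent of $\ell$, with the following property. Let $z$ be a bounded
solution of \eqref{z} satisfying \eqref{full}, $z(\cdot,0)=-W$ and $z(\cdot,T_2)=0$. Then
$$
d+C_1\int_0^{T_2}m(V(t))\,dt>\ell,\qquad\text{where }
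V(t)=\log\Big(D+\max_{|x|\le\ell}z_+(x,t)\Big).
$$
\end{lemma}
{\bf Proof.} Put $\xi(t)=d+C_1\int_0^tm(V)$, and suppose that $\xi(T_2)\le\ell$. On
$\Sigma=\{0<t<T_2,\ |x|<\ell+d-\xi(t)\}$, define
$$
\Phi=F_1+F_2-D+\kappa Kt,\qquad F_{1,2}=F(\xi(t)-\ell\pm x).
$$
Then $\Phi\le F_1+F_2$. Moreover, $\Phi>z$ at $t=0$, and $\Phi\to\infty$ at the lateral
boundary of $\Sigma$. On the set $\{z>\Phi\}$ we have $F_i\le z+D\le e^V$, so
$\xi'\ge C_1m(\log F_i)$. By \eqref{F} and \eqref{GG}, on this set
$$
\Phi_t-\alpha\Phi_{xx}\ge\kappa K+\big(C_1-\kappa(1+\gamma)\big)\big(G(F_1)+G(F_2)\big)
\ge\kappa K\big(1+G(\Phi_+)\big),
$$
provided that $C_1=C_1(\gamma,\kappa,K)$ is large. Since $z$ is bounded and $G$ is locally
Lipschitz, $w=z-\Phi$ satisfies $w_t-\alpha w_{xx}\le Lw$ on $\{w>0\}$ for some $L$.
Applying (F1) to $e^{-Lt}w$ gives $z\le\Phi$ in $\Sigma$. In particular,
$z(0,T_2)\le2F(0)-3=-1$, which is a contradiction. \hfill$\Box$

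\medskip
For a continuous function $c(t,z)$ with values in $[0,1]$, Lipschitz in $z$ uniformly in
$t$, consider the data
\begin{equation}\label{gc}
\theta=-1,\qquad g(t,s)=c(t,A(s))\,G(A(s)_+),\qquad y_0=A^{-1}(-W),\qquad |u|\le K .
\end{equation}
They satisfy \eqref{Hth} and \eqref{Hg}. The states are exactly the bounded solutions
starting from $y_0$ whose source satisfies
\begin{equation}\label{incl}
|f|\le K1_\omega\big(1+c(t,z)G(z_+)\big).
\end{equation}
Write $T^*[c]$ for the infimum of the admissible times. It is finite, and it does not
increase when $c$ increases. Our starting choice is
$$
c_0(t,z)=\chi\big(e^{\Lambda(t)}+2-z\big),\qquad c_0(t_*,z)=1 .
$$
It allows arbitrarily tall peaks near $t_*$, but they cannot last long enough to cross
the well.

\begin{proposition}\label{slow}
If $\ell$ is sufficiently large, then $T^*[c_0]\ge T_2$.
\end{proposition}
{\bf Proof.} Otherwise, after extension by zero, there is a state for $c_0$ with
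$z(\cdot,T_2)=0$. Below, $C$ is independent of $\ell$ and of this state. Where $z<0$ we
have $|f|\le K$, so (F1) gives $z\ge-2D$. We claim that
\begin{equation}\label{cap}
z(x,t)\le C\ell\exp\Big(3\Lambda\Big(\frac{t+t_*}2\Big)\Big)
\qquad(|x|\le\ell,\ 0\le t\le T_2).
\end{equation}

Let $t<t_*$. Up to time $t$, we have $|f|\le K$ wherever $z>e^{\Lambda(t)}+2$. So (F1)
gives $z(\cdot,t)\le e^{\Lambda(t)}+2+\kappa Kt$, which implies \eqref{cap}.

Now let $t=t_*+2s$ with $s>0$, and put $\Lambda_s=\Lambda(t_*+s)$. On $[t_*+s,T_2]$,
$$
|f|\le K\big(1+G(e^{\Lambda_s}+2)\big)\le Ce^{2\Lambda_s}.
$$
Let $\phi_1$ be the first Dirichlet eigenfunction of $I$, with maximum $1$ and eigenvalue
$\nu\le1$. Put $E=\int_Iy\phi_1dx$. Since $y\ge-C$, we have $z\le\kappa y+C$. Hence, on
$[t_*+s,T_2]$,
$$
E'=-\nu\int_Iz\phi_1dx+\int_If\phi_1dx\ge-\nu\kappa E-C\ell e^{2\Lambda_s}.
$$
As $E(T_2)=0$, backward integration gives $E\le C\ell e^{2\Lambda_s}$ on this interval. Since
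$|y|\le y+C$, and $\phi_1\ge1/C$ on $[-2\ell,2\ell]$, it follows that
$\int_{-2\ell}^{2\ell}|z|dx\le C\ell e^{2\Lambda_s}$ there. Now (F2), with $r=\sqrt s\le\ell$,
yields
$$
z(x,t)\le C\big(s^{-1/2}\ell+s\big)e^{2\Lambda_s}\qquad(|x|\le\ell).
$$
Finally, $s\ge\Psi(\Lambda_s)\ge m(\Lambda_s+1)^{-2}\ge e^{-2\Lambda_s}/C$. This proves \eqref{cap}.

By \eqref{cap}, $V(t)\le\log(C\ell)+3\Lambda((t+t_*)/2)$. So \eqref{m} and \eqref{Lam} give
$$
\int_0^{T_2}m(V)\,dt\le C(\log\ell)^\gamma\int_0^{T_2}m(\Lambda)\,dt\le C(\log\ell)^\gamma .
$$
For large $\ell$, this contradicts Lemma \ref{speed}. \hfill$\Box$

\section{Proofs of Theorems 1.1--1.2}
{\bf Proof of Theorem \ref{T1}.} The uniform bound is Proposition \ref{global}. Since
$T^*<\infty$, there are admissible pairs $(T_n,u_n)$ with $T_n\to T^*$ and
$T_n\le T:=T^*+1$. Extend the controls and the states $y_n$ by zero. The states are
uniformly bounded, and hence so are their sources. Thus $A(y_n)$ is bounded in
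$W^{2,1}_2(Q_T)$.

Along a subsequence, $y_n\to y$ uniformly, $A(y_n)\to A(y)$ weakly in $W^{2,1}_2(Q_T)$, and
$u_n\to u^*$ weakly star in $L^\infty(Q_T)$, with $|u^*|\le\sigma$. Since
$g(x,t,y_n)\to g(x,t,y)$ uniformly, $y$ is the state corresponding to $u^*$. Finally,
$y(\cdot,T^*)=\lim y_n(\cdot,T_n)=0$. \hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{T2}.} We work in the variables of Section 4, with $\ell$
determined by $\sigma=KS^2$. For large $\sigma$, Proposition \ref{slow} applies. We enlarge
$c_0$ in a sequence of higher and higher bands of values of $z$, and we tune the strength
of each band.

\emph{Step 1. The bands.} For $n\ge1$, put $\delta_n=4^{-n}$ and
$R_n=\exp\Lambda(t_*+4\delta_n)$. The sequence $R_n$ is nondecreasing and tends to infinity.
Choose $R_n'>R_n$ so that Lemma \ref{fast} holds with $\delta=\delta_n$ and $R'=R_n'$. Put
$$
c_n(t,z)=\chi\Big(\frac{2(t-t_*)}{\delta_n}-1\Big)\,\chi(z-R_n+1)\,\chi(R_n'+2-z).
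$$
Along the solutions given by that lemma, $\max\{c_0,c_n\}=1$. Indeed, $c_0=1$ at times
outside $[t_*+\delta_n,t_*+4\delta_n]$. At times inside this interval, either
$z\le R_n\le e^{\Lambda(t)}$ and $c_0=1$, or $R_n\le z\le R_n'+1$ and $c_n=1$. So these solutions
satisfy \eqref{incl} with $c=\max\{c_0,c_n\}$. Since $\eps$ is arbitrary, Lemma \ref{local}
gives
\begin{equation}\label{lane}
T^*[\max\{c_0,c_n\}]\le T_1 .
\end{equation}

\emph{Step 2. The tuning.} Put $b_0=c_0$. We choose $\lambda_n\in[0,1]$ inductively so that
\begin{equation}\label{tune}
b_n=\max\{b_{n-1},\lambda_nc_n\}\qquad\text{satisfies}\qquad T^*[b_n]=T_1+2^{-n}.
\end{equation}
Given $b_{n-1}$, let $\Theta(\lambda)=T^*[\max\{b_{n-1},\lambda c_n\}]$. By Proposition
\ref{slow} if $n=1$, and by induction otherwise, $\Theta(0)\ge T_1+2^{1-n}$. By \eqref{lane},
$\Theta(1)\le T_1$. It remains to prove that $\Theta$ is continuous on $[0,1]$.

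Let $g_\lambda$ be the reaction given by \eqref{gc} for the parameter $\lambda$. For
$t\le t_*+\delta_n/2$, it does not depend on $\lambda$. For $t\ge t_*+\delta_n/2$, it vanishes when
$s$ lies outside a fixed bounded interval, because $\Lambda$ is bounded at these times. At
these times, therefore, $g_\lambda$ is bounded and
$$
|g_\lambda(t,s)-g_{\lambda'}(t,s')|\le C_n\big(|s-s'|+|\lambda-\lambda'|\big)\qquad(s,s'\in\R).
$$
Let $0<\tau<1$, and take an admissible pair $(T,u)$ for $g_\lambda$ with
$T\le\Theta(\lambda)+\tau\le\Theta(0)+1$. Use the same control with $g_{\lambda'}$. The new state
$\tilde y$ coincides with the old one up to the time $\min\{T,t_*+\delta_n/2\}$, and it exists
on $[0,T]$. By (F3) and Gronwall's inequality,
$$
\|\tilde y(\cdot,T)\|_{L^1}\le C_n'|\lambda-\lambda'| .
$$
The constant $C_n'$ depends neither on $\lambda$ nor on the chosen pair. In particular, it
does not depend on how large the state is near $t_*$. By Lemma \ref{local},
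$\Theta(\lambda')\le\Theta(\lambda)+2\tau$ whenever $|\lambda-\lambda'|$ is small enough, uniformly in
$\lambda$. Exchanging $\lambda$ and $\lambda'$ proves continuity, and \eqref{tune} follows.

\emph{Step 3. The limit.} Let $c=\sup_nb_n$. Since $c_j=0$ for $z\le R_j-1$, we have
\begin{equation}\label{agree}
c=b_n\quad\text{on }\{z\le R_{n+1}-1\}.
\end{equation}
So $c$ is continuous, and it is Lipschitz in $z$ with constant $1$. Define $g$ and $y_0$ by
\eqref{gc}. Then \eqref{Hg} holds, and
$0\le g(t,s)\le G(\kappa s_+)\le C(\gamma,\kappa)G(s_+)$.

Because $c\ge b_n$ for all $n$, \eqref{tune} gives $T^*[c]\le T_1$. On the other hand, let
$(T,u)$ be admissible for $c$. Its state is bounded, so $z\le R_{n+1}-1$ for some $n\ge1$. By
\eqref{agree}, the pair is also admissible for $b_n$, and therefore
$$
T\ge T_1+2^{-n}>T_1 .
$$
Thus $T^*[c]=T_1$, and this infimum is not attained. The same inequality shows that
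$\max z\to+\infty$ along every minimizing sequence. Returning to the original variables
proves the theorem. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{AQ} H. Amann and P. Quittner, Optimal control problems with final observation
governed by explosive parabolic equations, SIAM J. Control Optim., 44 (2005), 1215--1238.

\bibitem{BC} P. Baras and L. Cohen, Complete blow-up after $T_{\max}$ for the solution of a
semilinear heat equation, J. Funct. Anal., 71 (1987), 142--174.

\bibitem{BPQ} T. Bartsch, P. Pol\'a\v cik and P. Quittner, Liouville-type theorems and
asymptotic behavior of nodal radial solutions of semilinear heat equations,
J. Eur. Math. Soc., 13 (2011), 219--247.

\bibitem{Be} M. Beceanu, Local exact controllability of the diffusion equation in one
dimension, Abstr. Appl. Anal., 2003 (2003), 793--811.

\bibitem{CEM} S.-E. Chorfi, F. Et-Tahri and L. Maniar, Null controllability of the semilinear
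heat equation at the critical logarithmic growth, arXiv:2612.49259.

\bibitem{DS} H. Davenport and A. Schinzel, A combinatorial problem connected with
differential equations, Amer. J. Math., 87 (1965), 684--694.

\bibitem{FZ} E. Fern\'andez-Cara and E. Zuazua, Null and approximate controllability for
weakly blowing up semilinear heat equations, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire,
17 (2000), 583--616.

\bibitem{FM} A. Friedman and B. McLeod, Blow-up of positive solutions of semilinear heat
equations, Indiana Univ. Math. J., 34 (1985), 425--447.

\bibitem{GS} B. Gidas and J. Spruck, A priori bounds for positive solutions of nonlinear
elliptic equations, Comm. Partial Differential Equations, 6 (1981), 883--901.

\bibitem{HLMY} J. Huang, P. Lei, Y. Ma and J. Yin, Null controllability of one-dimensional
quasilinear parabolic equations via multiplicative controls, arXiv preprint, February 2026.

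\bibitem{Ke} J. B. Keller, On solutions of $\Delta u=f(u)$, Comm. Pure Appl. Math., 10 (1957),
503--510.

\bibitem{La} A. A. Lacey, Global blow-up of a nonlinear heat equation, Proc. Roy. Soc.
Edinburgh Sect. A, 104 (1986), 161--167.

\bibitem{LB} K. Le Balc'h, Small-time global null-controllability of slightly superlinear heat
equations beyond the $3/2$-barrier, arXiv:2612.28706.

\bibitem{LS} K. Le Balc'h and Ph. Souplet, Blow-up for weakly superlinear heat equations and
blow-up controllability of the linear heat equation, arXiv:2606.30279.

\bibitem{Lie} G. M. Lieberman, Second Order Parabolic Differential Equations,
World Scientific, 1996.

\bibitem{LZ} X. Liu and X. Zhang, Local controllability of multidimensional quasi-linear
parabolic equations, SIAM J. Control Optim., 50 (2012), 2046--2064.

\bibitem{Ma} H. Matano, Nonincrease of the lap-number of a solution for a one-dimensional
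semilinear parabolic equation, J. Fac. Sci. Univ. Tokyo Sect. IA Math., 29 (1982), 401--441.

\bibitem{NPS} F. Nazarov, L. Polterovich and M. Sodin, Sign and area in nodal geometry of
Laplace eigenfunctions, Amer. J. Math., 127 (2005), 879--910.

\bibitem{Os} R. Osserman, On the inequality $\Delta u\ge f(u)$, Pacific J. Math., 7 (1957),
1641--1647.

\bibitem{V} J. L. V\'azquez, The Porous Medium Equation: Mathematical Theory,
Oxford University Press, 2007.

\bibitem{W} G. Wang, The existence of time optimal control of semilinear parabolic equations,
Systems Control Lett., 53 (2004), 171--175.

\bibitem{WY} L. Wang and Q. Yan, Bang-bang property of time optimal controls for some
semilinear heat equation, arXiv:1510.03673.

\end{thebibliography}
\end{document}
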